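# Accelerated Dual Gradient Projection Is Optimal Among Deterministic Newton-Oracle Methods for Large-Scale Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds from below the number of linear systems that must be solved in linear model predictive control. It considers deterministic methods that access the problem only by solving optimality systems with freely chosen nonnegative diagonal weights, as gradient, splitting, active-set, Newton, and interior-point iterations do. We show that: 1) with $m$ constraints, dual Lipschitz constant $L$, and multiplier bound $\Delta$, reaching Euclidean constraint violation $\varepsilon$ and cost excess $\Delta\varepsilon$ takes $\Omega(\min\{\sqrt{L\Delta/\varepsilon},\sqrt m\})$ solves in the worst case, so accelerated dual gradient projection is optimal up to a constant when $m\ge L\Delta/\varepsilon$, and path following is optimal up to a logarithm otherwise; 2) with nonnegative inputs, condition number $\kappa\ge16$, and unrestricted horizon, the best asymptotic reduction of the cost error per solve is exactly $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$; and 3) the $\Omega(\sqrt m)$ bound also holds for linear programming. The hard control problems are time-invariant and have one input, but their state dimension grows with the horizon. A lower bound with the same rate holds for randomized and parallel methods if the solves carry a small adversarial error and the horizon is polynomially large.**

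***Index Terms*—Computational complexity, optimization algorithms, predictive control for linear systems.**

## I. Introduction

A model predictive control (MPC) law can be used under hard real-time requirements only if the effort of solving its quadratic program (QP) is bounded in advance. Two general kinds of bound are available: 1) bounds for gradient methods, which depend on conditioning; and 2) bounds for interior-point methods, which depend on the square root of the number of constraints.

Patrinos and Bemporad [1] gave a bound of the first kind for general polyhedral constraints. Their accelerated dual gradient-projection algorithm (GPAD) uses one Riccati factorization. Within $\sqrt{8L\Delta/\varepsilon}$ solves it returns a trajectory that costs no more than the optimum and violates the constraints by at most $\varepsilon$. Here $L$ is the Lipschitz constant of the dual gradient and $\Delta$ bounds an optimal multiplier. Input-constrained problems were treated in [2]. Bounds of the second kind come from [3], [4] and were specialized to MPC in [5].

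The competitors of GPAD include interior-point [6], active-set [7], piecewise smooth Newton [8], and splitting methods [9]. They may reweight the constraints and refactor at every iteration, and often need far fewer iterations in practice. This leaves a basic question: can any rule for choosing the weights yield a better certificate?

The known lower bounds do not answer it. Those for first-order methods [10], [11] use quadratic problems without inequality constraints, which one Newton step solves. Those for second-order and parallel local oracles [12], [13] use nonquadratic objectives. Those for interior-point methods [14]–[16] concern particular step rules or methods that stay near a central path. Hardness results for linear programming with preprocessing [17] give lower bounds only under complexity assumptions.

In this paper we allow every iteration to solve an optimality system exactly, with arbitrary nonnegative diagonal weights, and we allow unlimited computation between solves. For deterministic methods that learn about the problem only in this way, we prove that the better of the two existing certificates is optimal up to a logarithm. When $m\ge L\Delta/\varepsilon$, the certificate of GPAD, with violation measured in the Euclidean norm, is optimal up to a constant. We also determine the exact optimal linear rate for long horizons, and it is attained without refactoring. No complexity assumption is used. To our knowledge, these are the first lower bounds for this class of methods.

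The proof uses a resisting oracle, as in [10]. The classical construction hides information by rotating the problem, which is not possible here because the constraints and the weights single out the coordinate axes. Our oracle instead hides, at each step, which of two constraints is active.

## II. Notation

Vectors in $\mathbb R^m$ are indexed by $0,\dots,m-1$, and $e_i$ is the $i$th unit vector. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. The product $\circ$, the absolute value, and the positive part $[\cdot]_+$ act entrywise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_F$ is the indicator of an index set $F$. For a subspace $\mathcal K$, $\Pi_{\mathcal K}$ is the orthogonal projector onto it and $v_{\mathcal K}=\Pi_{\mathcal K}v$.

## III. Basic Setup

As in [1], consider

$$V^\star=\min_{z\in\mathcal Z}\{V(z)\mid g(z)\le0\},\qquad V(z)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_f(x_N). \tag{1}$$

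The set $\mathcal Z$ consists of the state-input trajectories of a linear system from a given initial state. The costs are convex quadratics with positive definite input weight. The affine map $g$ collects $m$ stage and terminal constraints.

Let $z^y$ minimize $V(z)+y'g(z)$ over $\mathcal Z$, and let $\Psi(y)$ be the minimum value. There are $H\succeq0$ and $d$ such that

$$\Psi(y)=\Psi(0)-\tfrac12y'Hy-d'y,\quad g(z^y)=-(Hy+d),\quad V(z^y)=\Psi(0)+\tfrac12y'Hy. \tag{2}$$

*Definition 1:* The class $\mathcal C(m,L,\Delta)$ consists of the feasible problems (1) with $m$ constraints, $\|H\|\le L$, and an optimal multiplier $y^\star$ with $\|y^\star\|\le\Delta$. For such a problem, $z\in\mathcal Z$ is *$\varepsilon$-accurate* if

$$V(z)-V^\star\le\Delta\varepsilon,\qquad\|[g(z)]_+\|\le\varepsilon.$$

*Definition 2:* A *call* to the *Newton oracle* specifies $\alpha,\beta,c\in\mathbb R^m$ with $\alpha,\beta\ge0$ and $\alpha+\beta>0$. The oracle solves the linear system

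$$\alpha\circ(Hy+d)+\beta\circ y=c \tag{3}$$

and returns $y$, $z^y$, $g(z^y)$, and $V(z^y)$, or reports that the system is singular. A *deterministic method* chooses each call, and its output, as an arbitrary function of the previous answers.

*Remark 1:* For $\beta>0$, a call minimizes $V(z)+\sum_i(c_ig_i(z)+\frac12\alpha_ig_i(z)^2)/\beta_i$ over $\mathcal Z$. This takes one Riccati factorization and solve with modified stage weights. The standard iterations are special cases:

- $\alpha=0$ gives the gradient evaluation of GPAD.
- Constant weights give the linear step of splitting methods.
- Weights in $\{0,1\}$ give active-set and semismooth Newton steps.
- Taking $\alpha$ and $\beta$ to be the current multipliers and slacks gives an interior-point step.

*Remark 2:* The model does not cover procedures that read the matrices directly, such as explicit MPC or a scaling computed from matrix entries. Diagonal scalings computed from earlier answers are covered. Each right-hand side counts as one call.

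## IV. Lower Bound for Newton-Oracle Methods

Consider the single-input delay line with state $(x^0,\dots,x^N)$ and dynamics

$$x^0_{k+1}=0,\qquad x^1_{k+1}=u_k,\qquad x^{j+1}_{k+1}=x^j_k\quad(1\le j<N),$$

started from $(p,0,\dots,0)$. The stage cost is $\frac12(u-x^0)^2$ and the only constraint is $u_k\ge0$, so $m=N$. The terminal state stores the whole input sequence $u\in\mathbb R^N$. Given $\kappa>1$ and a subspace $\mathcal K\subseteq\mathbb R^N$, take the terminal cost $\frac{\kappa-1}2\|\Pi_{\mathcal K^\perp}u\|^2$. For $p=1$, problem (1) becomes

$$\mathbb P(\mathcal K):\quad\min_{u\ge0}\ \tfrac12u'Mu-u_0+\tfrac12,\qquad M=I+(\kappa-1)\Pi_{\mathcal K^\perp}. \tag{4}$$

The method may know everything about this problem except $\mathcal K$.

The multiplier is $y^\star=Mu^\star-e_0\ge0$, so $u^\star\ne0$. Complementarity gives $u^{\star\prime}Mu^\star=u_0^\star$. Since $I\preceq M\preceq\kappa I$, it follows that $0<u_0^\star\le1$ and $y_0^\star=0$, and hence

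$$V^\star=\tfrac12(1-u_0^\star),\qquad\|y^\star\|\le\|Mu^\star\|\le\sqrt\kappa. \tag{5}$$

We write $\sigma=\kappa^{-1/2}$ and $\rho=(1-\sigma)/(1+\sigma)$.

*Theorem 3:* Let $\kappa\ge16$, $\nu\ge1$, and $N\ge10^5\nu^2\rho^{-2\nu}$. For every deterministic method making at most $\nu$ calls, there are subspaces $\mathcal K_1,\mathcal K_2$ such that the method receives the same answers on $\mathbb P(\mathcal K_1)$ and $\mathbb P(\mathcal K_2)$, while

$$u_0^\star(\mathcal K_1)-u_0^\star(\mathcal K_2)=2\left(V^\star(\mathcal K_2)-V^\star(\mathcal K_1)\right)\ge\tfrac14\rho^{2\nu}. \tag{6}$$

Thus the uncertainty affects the input that the controller actually applies.

*Corollary 4:* If $1\le\nu\le\min\{\sqrt\kappa/8,\sqrt N/450\}$, there are two such problems whose optimal first inputs differ by at least $1/8$.

*Proof:* We have $\rho^{2\nu}\ge(1-2\sigma)^{2\nu}\ge1-4\sigma\nu\ge\frac12$ and $N\ge2\cdot10^5\nu^2$. Apply Theorem 3. ∎

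The rest of this section proves Theorem 3.

### A. Reduction to a Hidden Subspace

A *splitting query* to $\mathcal K$ consists of $W=\operatorname{diag}(w)$ with $w>0$ and a vector $h$. Its answer is the pair $(\xi,\zeta)$ with

$$\xi\in\mathcal K,\qquad\zeta\in\mathcal K^\perp,\qquad W\xi+W^{-1}\zeta=h. \tag{7}$$

The pair exists and is unique, because $W\mathcal K$ and $W^{-1}\mathcal K^\perp$ are orthogonal complements.

For $\mathbb P(\mathcal K)$, system (3) reads $\alpha\circ u+\beta\circ y=c$ with $y=Mu-e_0$. Write $u=\xi+\zeta$ with $\xi\in\mathcal K$ and $\zeta\in\mathcal K^\perp$. Then $Mu=\xi+\kappa\zeta$, and

$$(\alpha+\beta)\circ\xi+(\alpha+\kappa\beta)\circ\zeta=c+\beta\circ e_0.$$

Dividing row $i$ by $\sqrt{(\alpha_i+\beta_i)(\alpha_i+\kappa\beta_i)}$ gives (7). The pair $(\xi,\zeta)$ determines everything the call returns. It therefore suffices to treat methods that make splitting queries.

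Let $\mathcal A$ and $\mathcal B$ be the spans of the vectors $\xi$ and $\zeta$ returned so far. Every $\mathcal K$ with $\mathcal A\subseteq\mathcal K\subseteq\mathcal B^\perp$ is consistent with these answers. The next lemma gives a witness that the two extreme choices have different solutions. Given offsets $\bar a,\bar b$, define

$$a(u,s)=\bar a+u-\sigma s,\qquad b(u,s)=\bar b+s-\sigma u. \tag{8}$$

*Lemma 5:* Let $\bar a=\frac12(1-\sigma^2)e_0$ and $\bar b=\sigma\bar a$. Let $u,s\ge0$ with $u_0=s_0=0$, and put $a=a(u,s)$, $b=b(u,s)$. If $\mathcal A\perp\mathcal B$, $a\perp\mathcal B$, and $b\perp\mathcal A$, then

$$\sigma\left(V^\star(\mathcal A)-V^\star(\mathcal B^\perp)\right)\ge a'b-u's. \tag{9}$$

*Proof:* Put $\bar u=u+\frac12(1+\sigma^2)e_0$ and $v=s+\sigma e_0$. Then

$$a=\bar u-\sigma v,\qquad b=v-\sigma\bar u,\qquad\sigma\bar u_0=\bar u'v-u's.$$

Let $M_1$ and $M_2$ be the Hessians of $\mathbb P(\mathcal B^\perp)$ and $\mathbb P(\mathcal A)$. The vector $\bar u$ is feasible for the first problem, and $s/\sigma$ is dual feasible for the second. Hence

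$$V^\star(\mathcal B^\perp)\le\tfrac12\bar u'M_1\bar u-\bar u_0+\tfrac12,\qquad V^\star(\mathcal A)\ge\tfrac12-\tfrac1{2\sigma^2}v'M_2^{-1}v.$$

The left side of (9) is therefore at least $E-u's$, where

$$E=\bar u'v-\tfrac\sigma2\bar u'M_1\bar u-\tfrac1{2\sigma}v'M_2^{-1}v.$$

Decompose $E$ along $\mathcal A$, $\mathcal B$, and $\mathcal U=(\mathcal A+\mathcal B)^\perp$. On $\mathcal A$ both Hessians equal $I$ and $v_{\mathcal A}=\sigma\bar u_{\mathcal A}$. On $\mathcal B$ both equal $\kappa I$ and $\bar u_{\mathcal B}=\sigma v_{\mathcal B}$. Both contributions vanish. On $\mathcal U$ we have $M_1=I$ and $M_2=\kappa I$. With $S=\|\bar u_{\mathcal U}\|^2+\|v_{\mathcal U}\|^2$, this gives

$$E=\bar u_{\mathcal U}'v_{\mathcal U}-\tfrac\sigma2S,\qquad a'b=a_{\mathcal U}'b_{\mathcal U}=(1+\sigma^2)\bar u_{\mathcal U}'v_{\mathcal U}-\sigma S.$$

Thus $E-a'b=\frac\sigma2S-\sigma^2\bar u_{\mathcal U}'v_{\mathcal U}\ge0$. ∎

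### B. Answering One Query

A witness can survive a query if it is first moved far enough in the metric of that query. Only the product of the two displacements matters, which is what lets us handle arbitrary weights.

*Lemma 6:* Let $\mathcal A\perp\mathcal B$, $a\perp\mathcal B$, $b\perp\mathcal A$, and $\dim\mathcal A+\dim\mathcal B\le m-3$. For a query $(W,h)$ put

$$\mathcal N=W\mathcal A+W^{-1}\mathcal B+\operatorname{span}\{h,Wa,W^{-1}b\}. \tag{10}$$

Suppose that $W\delta_a\perp\mathcal N$, $W^{-1}\delta_b\perp\mathcal N$, and

$$\|W\delta_a\|\,\|W^{-1}\delta_b\|\ge|2a'b+\delta_a'\delta_b|. \tag{11}$$

Let $a^+=a+\delta_a$ and $b^+=b+\delta_b$. Then $a^{+\prime}b^+=a'b+\delta_a'\delta_b$. Moreover, there are $\xi,\zeta$ with $W\xi+W^{-1}\zeta=h$ such that $\mathcal A^+=\mathcal A+\mathbb R\xi$ and $\mathcal B^+=\mathcal B+\mathbb R\zeta$ satisfy

$$\mathcal A^+\perp\mathcal B^+,\qquad a^+\perp\mathcal B^+,\qquad b^+\perp\mathcal A^+.$$

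*Proof:* Multiply $\mathcal A,a,\delta_a,\xi$ by $W$ and $\mathcal B,b,\delta_b,\zeta$ by $W^{-1}$. Inner products between the two groups are unchanged, so we may assume $W=I$. The formula for $a^{+\prime}b^+$ follows from $\delta_a,\delta_b\perp\mathcal N$.

Let $\mathcal U=(\mathcal A+\mathcal B)^\perp$. The vectors $\delta_a,\delta_b$ lie in $\mathcal U$ and are orthogonal to $a_{\mathcal U},b_{\mathcal U},h_{\mathcal U}$. Also $a_{\mathcal U}'b_{\mathcal U}=a'b$. For all real $t_1,t_2$,

$$\|t_1a^+_{\mathcal U}+t_2b^+_{\mathcal U}\|^2-\|t_1a_{\mathcal U}-t_2b_{\mathcal U}\|^2=t_1^2\|\delta_a\|^2+t_2^2\|\delta_b\|^2+2t_1t_2(2a'b+\delta_a'\delta_b),$$

which is nonnegative by (11). Consequently

$$t_1a^+_{\mathcal U}+t_2b^+_{\mathcal U}\mapsto h_{\mathcal U}'(t_1a_{\mathcal U}-t_2b_{\mathcal U})$$

is a well-defined linear functional of norm at most $\|h_{\mathcal U}\|$. Represent it by a vector in $\operatorname{span}\{a^+_{\mathcal U},b^+_{\mathcal U}\}$. Since $\dim\mathcal U\ge3$, we can add a vector orthogonal to this span to obtain $\omega\in\mathcal U$ with

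$$\|\omega\|=\|h_{\mathcal U}\|,\qquad\omega'a^+=h_{\mathcal U}'a^+,\qquad\omega'b^+=-h_{\mathcal U}'b^+. \tag{12}$$

Set

$$\xi=h_{\mathcal A}+\tfrac12(h_{\mathcal U}+\omega),\qquad\zeta=h_{\mathcal B}+\tfrac12(h_{\mathcal U}-\omega).$$

Then $\xi+\zeta=h$, both $\xi$ and $a^+$ are orthogonal to $\mathcal B$, and both $\zeta$ and $b^+$ are orthogonal to $\mathcal A$. The three identities in (12) give $\xi'\zeta=0$, $a^{+\prime}\zeta=0$, and $b^{+\prime}\xi=0$. ∎

### C. The Resisting Oracle

We obtain the displacements by raising one entry of $u$ and a different entry of $s$. This barely changes $u's$, and for any weights one of the two possible assignments satisfies (11). The orthogonality conditions of Lemma 6 require corrections in other entries, which must not destroy nonnegativity. The following lemma keeps them small.

*Lemma 7:* Let $q,J$ be positive integers, let $F$ be an index set with $|F|\ge2qJ$, and let $\mathcal S\subseteq\mathbb R^F$ be a subspace of codimension at most $q$. There is $X\subseteq F$ with $|X|=2qJ$ such that, for every $i\in F\setminus X$, some $r^i$ supported on $X$ satisfies

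$$e_i+r^i\in\mathcal S,\qquad\|r^i\|_\infty\le1/J,\qquad\|r^i\|^2\le1/J.$$

*Proof:* See Appendix A. ∎

In this subsection $\sigma\in[0,\frac14]$ and the offsets in (8) are arbitrary; $\sigma=0$ will be used for linear programming. Fix $\gamma>0$, $\nu\ge1$, and $m\ge10^5\nu^2\rho^{-2\nu}$. Define

$$J=\lceil4000\,\nu\rho^{-2\nu}\rceil,\quad\tau=4\sqrt\gamma/J,\quad F=\{1,\dots,23\nu J\},\quad\pi=\tau\mathbf 1_F. \tag{13}$$

Then $23\nu J\le m-1$ and $\|\pi\|^2=368\gamma\nu/J\le\gamma/10$. The vector $\pi$ is a positive reserve that absorbs the corrections, whose running sums are denoted by $\tilde u$ and $\tilde s$. An entry is frozen once its correction exceeds half the reserve, a device familiar from discrepancy theory [18].

**Algorithm 1: Resisting Oracle**

Initialize $u=s=\pi$, $\tilde u=\tilde s=0$, and $\mathcal A=\mathcal B=\{0\}$. On each query $(W,h)$, let $a=a(u,s)$, $b=b(u,s)$, $\lambda=a'b$, and proceed as follows.

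1. Call $k\in F$ *free* if it has not yet been selected in Step 3 and $|\tilde u_k|,|\tilde s_k|\le\tau/2$.
2. With $\mathcal N$ as in (10), let $\mathcal S$ be the space of vectors supported on the free indices and orthogonal to $W\mathcal N$, $W^{-1}\mathcal N$, $\tilde u$, and $\tilde s$. Apply Lemma 7 on the free indices with $q=8\nu$.
3. Select distinct free $i,j\notin X$, ordered so that $w_i\ge w_j$. Put $\phi=e_i+r^i$, $\psi=e_j+r^j$, and $\mu=\sqrt{2\lambda}/(1+\sigma)$.
4. Return the pair $(\xi,\zeta)$ given by Lemma 6 for $\delta_a=\mu(\phi-\sigma\psi)$ and $\delta_b=\mu(\psi-\sigma\phi)$.
5. Add $\mu\phi$, $\mu\psi$, $\mu r^i$, $\mu r^j$ to $u$, $s$, $\tilde u$, $\tilde s$, respectively. Replace $\mathcal A,\mathcal B$ by $\mathcal A^+,\mathcal B^+$.

*Proposition 8:* Suppose $\gamma\le a(\pi,\pi)'b(\pi,\pi)\le1.9\gamma$. Then Algorithm 1 is well defined for any $\nu$ adaptively chosen queries. Afterwards $u,s\ge0$, $u_0=s_0=0$, and

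$$\mathcal A\perp\mathcal B,\qquad a(u,s)\perp\mathcal B,\qquad b(u,s)\perp\mathcal A, \tag{14}$$

$$a(u,s)'b(u,s)-u's\ge0.6\,\gamma\rho^{2\nu}. \tag{15}$$

*Proof:* We show by induction that after $t\le\nu$ queries, (14) holds together with

$$\gamma\rho^{2t}(1-6/J)^t\le\lambda\le1.9\gamma(1+2/J)^t, \tag{16}$$

$$\|\tilde u\|_\infty,\|\tilde s\|_\infty\le\tau,\qquad\|\tilde u\|^2+\|\tilde s\|^2\le\tfrac32tJ\tau^2. \tag{17}$$

These hold for $t=0$. Assume them for some $t<\nu$. By (16), $0<\lambda\le2\gamma$, so

$$0<\mu\le2\sqrt\gamma=J\tau/2. \tag{18}$$

*Steps 2 and 3 are possible.* By (17), at most $6tJ$ indices have $|\tilde u_k|>\tau/2$ or $|\tilde s_k|>\tau/2$. Only $2t$ indices have been selected. At least $16\nu J+2$ are therefore free. The codimension of $\mathcal S$ is at most $2(2t+3)+2\le8\nu$. Hence Lemma 7 applies and leaves at least two free indices outside $X$.

*Step 4 is possible.* The dimension condition of Lemma 6 holds because $2t\le m-3$, and the orthogonality conditions hold because $\phi,\psi\in\mathcal S$. To verify (11), put

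$$\theta=(r^i-\sigma r^j)'(r^j-\sigma r^i),\qquad\text{so that}\qquad|\theta|\le(1+\sigma)^2/J.$$

Then $\delta_a'\delta_b=\mu^2(\theta-2\sigma)$ and

$$2\lambda+\delta_a'\delta_b=\mu^2(1+\sigma^2+\theta).$$

Restricted to $\{i,j\}$, the norms of $W\delta_a$ and $W^{-1}\delta_b$ have product

$$\mu^2\sqrt{(w_i^2+\sigma^2w_j^2)(\sigma^2w_i^{-2}+w_j^{-2})}=\mu^2\left(\frac{w_i}{w_j}+\sigma^2\frac{w_j}{w_i}\right)\ge\mu^2(1+\sigma^2),$$

where we used $w_i\ge w_j$. Restricted to $X$, their product is at least $\mu^2|\theta|$ by the Cauchy–Schwarz inequality. By the same inequality, the product of the full norms is at least the sum of these two products. This proves (11).

*The invariants are preserved.* Step 5 changes $a$ and $b$ by $\delta_a$ and $\delta_b$, so Lemma 6 gives (14). The new value of $\lambda$ is

$$\lambda+\mu^2(\theta-2\sigma)=\lambda\left(\rho^2+\frac{2\theta}{(1+\sigma)^2}\right).$$

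The last fraction has absolute value at most $2/J$, and $\frac13\le\rho^2\le1$. This gives (16).

The vectors $\tilde u,\tilde s$ change only on free indices, and there by at most $\mu/J\le\tau/2$. Their entries thus stay in $[-\tau,\tau]$. Since $\phi\perp\tilde u$, we have $\tilde u'r^i=-\tilde u_i$, and $|\tilde u_i|\le\tau/2$. By (18),

$$\|\tilde u+\mu r^i\|^2-\|\tilde u\|^2\le\mu\tau+\mu^2/J\le\tfrac34J\tau^2.$$

The same bound holds for $\tilde s$. This gives (17) and completes the induction.

*Conclusion.* After $\nu$ queries, $u$ equals $\pi+\tilde u$ plus $\nu$ terms $\mu e_i$, and $s$ equals $\pi+\tilde s$ plus $\nu$ terms $\mu e_j$. All the selected indices are distinct. The vectors $\pi+\tilde u$ and $\pi+\tilde s$ are supported on $F$ and have entries in $[0,2\tau]$. Hence $u,s\ge0$, $u_0=s_0=0$, and

$$u's\le4\tau^2\cdot23\nu J+2\nu\cdot\frac{J\tau}2\cdot2\tau=\frac{1504\,\gamma\nu}J\le0.376\,\gamma\rho^{2\nu}.$$

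By (16), $\lambda\ge(1-6\nu/J)\gamma\rho^{2\nu}\ge0.99\,\gamma\rho^{2\nu}$. Subtracting gives (15). ∎

### D. Proof of Theorem 3

Use the offsets of Lemma 5, and set $\gamma=\bar a'\bar b=\sigma(1-\sigma^2)^2/4$. Since $\sigma\le\frac14$, we have $\gamma\ge0.21\sigma$. Moreover,

$$a(\pi,\pi)'b(\pi,\pi)=\gamma+(1-\sigma)^2\|\pi\|^2\in[\gamma,1.1\gamma].$$

Run the method against Algorithm 1, adding arbitrary queries if it makes fewer than $\nu$. Put $\mathcal K_1=\mathcal B^\perp$ and $\mathcal K_2=\mathcal A$. Every answer satisfies (7) for both subspaces, so by uniqueness it is the correct answer for both. The method is deterministic, so this is its actual run on each problem. Lemma 5 and Proposition 8 give

$$2\left(V^\star(\mathcal K_2)-V^\star(\mathcal K_1)\right)\ge1.2\,(\gamma/\sigma)\rho^{2\nu}\ge\tfrac14\rho^{2\nu}.$$

The equality in (6) follows from (5). ∎

## V. Limits of Complexity Certification

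### A. Certificates Based on a Dual Bound

*Theorem 9:* Let $\Lambda=L\Delta/\varepsilon\ge2$. Let $\nu^\star$ be the least $\nu\ge1$ for which some deterministic method finds an $\varepsilon$-accurate solution of every problem in $\mathcal C(m,L,\Delta)$ with at most $\nu$ calls. For an absolute constant $C$,

$$\frac1{450}\min\{\sqrt\Lambda,\sqrt m\}\le\nu^\star\le\min\{\sqrt{8\Lambda},\,C\sqrt m\log(m\Lambda)\}. \tag{19}$$

*Proof: Lower bound.* Suppose a method succeeds with $\nu\le\sqrt m/450$ calls. In the problems of Section IV, take $N=m$, $\sqrt\kappa=8\nu$, and $p=L\Delta/(8\nu)$, and divide the cost by $L$. Inputs are then multiplied by $p$ and multipliers by $p/L$, and each call corresponds to a call for (4). The dual Hessian is $LM^{-1}$. By (5), these problems belong to $\mathcal C(m,L,\Delta)$.

The Lagrangian at $y^\star$ is minimized by $u^\star$ and has Hessian at least $I/L$. An $\varepsilon$-accurate solution therefore satisfies

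$$\frac1{2L}\|u-u^\star\|^2\le V(z)+y^{\star\prime}g(z)-V^\star\le2\Delta\varepsilon.$$

By Corollary 4, the method gives the same output on two problems whose optimal first inputs differ by at least $p/8$. Thus $L\Delta/(64\nu)\le4\sqrt{L\Delta\varepsilon}$, that is, $\nu\ge\sqrt\Lambda/256$.

*Upper bounds.* These follow from known algorithms. Started from zero, GPAD produces after $k+1$ calls an averaged trajectory $\bar z\in\mathcal Z$ with $V(\bar z)\le V^\star$ and $\|[g(\bar z)]_+\|\le8L\Delta/(k+2)^2$ [1, Cor. 6 and proof of Th. 4]. This gives the first upper bound.

For the second, obtain $d$ from one call. Since $Hy^\star+d\ge0$, every $d_i$ is at least $-L\Delta$. If $d_i>L\Delta$, then $y_i^\star=0$, and we fix $y_i=0$. Maximize $\Psi$ with the other entries restricted to $[0,\Delta]$. This box contains $y^\star$, and the variation of $\Psi$ over it is $\Omega\le2mL\Delta^2$.

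Barrier path following minimizes a convex quadratic over a box of dimension at most $m$ to accuracy $\delta$ in $O(\sqrt m\log(2+m\Omega/\delta))$ Newton steps from the center [4, Ch. 3]. The barrier has a diagonal Hessian, so each step needs a bounded number of calls. Take $\delta=\varepsilon^2/(8L)$. The resulting $y\ge0$ satisfies $\frac12(y-y^\star)'H(y-y^\star)\le\delta$. By (2),

$$\|[g(z^y)]_+\|\le\sqrt{2L\delta}\le\varepsilon,\qquad V(z^y)-V^\star\le\Delta\sqrt{2L\delta}+\delta\le\Delta\varepsilon.\quad∎$$

*Remark 3:* The guarantee of [1] is stated in the maximum norm but proved in the Euclidean norm. Theorem 9 shows optimality of the Euclidean guarantee. We do not claim tightness for the maximum norm.

### B. The Exact Linear Rate

Consider the problems (1) whose only constraints are $u\ge0$ and whose cost $V(u)$, as a function of the input sequence, has Hessian $I\preceq M\preceq\kappa I$.

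*Theorem 10:* Let $\kappa\ge16$ and $\nu\ge1$.

1) If $N\ge10^5(\nu+1)^2\rho^{-2\nu-2}$, then for every deterministic method that makes at most $\nu$ calls and outputs $\hat u\ge0$, some problem (4) has

$$V(\hat u)-V^\star\ge\tfrac14\rho^{2\nu+2}\left(V(0)-V^\star\right).$$

2) There is a method that makes $\nu$ calls, with the same weights in all calls after the first, and on every problem of the class outputs $\hat u\ge0$ with

$$V(\hat u)-V^\star\le\kappa\rho^{2\nu-2}\left(V(0)-V^\star\right).$$

*Proof:* 1) Append the call $(\mathbf 1,0,\hat u)$, which returns $V(\hat u)$, and apply Theorem 3 with $\nu+1$ calls. The value $V(\hat u)$ is the same for both problems, so

$$V(\hat u)\ge V^\star(\mathcal K_2)\ge V^\star(\mathcal K_1)+\tfrac18\rho^{2\nu+2}.$$

The claim follows for $\mathbb P(\mathcal K_1)$, because $V(0)-V^\star\le\frac12$.

2) We use Peaceman–Rachford splitting, whose rate is known [19]. The first call is $(\mathbf 1,0,0)$, which returns $u=0$ and $y=\nabla V(0)$. Given the last answer $(u,y)$, the next call is $(\mathbf 1,\sigma\mathbf 1,|u-\sigma y|)$. Its answer satisfies $u^++\sigma y^+=|u-\sigma y|$. By complementarity, $u^\star+\sigma y^\star=|u^\star-\sigma y^\star|$. Hence

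$$\|(I+\sigma M)(u^+-u^\star)\|\le\|(I-\sigma M)(u-u^\star)\|\le\rho\|(I+\sigma M)(u-u^\star)\|.$$

We have $(1+\sigma)^2I\preceq(I+\sigma M)^2\preceq(1+\sigma)^2M$ and $u^{\star\prime}Mu^\star=2(V(0)-V^\star)$. The last answer therefore satisfies $\|u-u^\star\|^2\le2\rho^{2\nu-2}(V(0)-V^\star)$. Output $\hat u=[u-y/\kappa]_+$. The projected-gradient inequality $V(\hat u)-V^\star\le\frac\kappa2\|u-u^\star\|^2$ [20, Lem. 2.3] completes the proof. ∎

For unrestricted horizons the optimal asymptotic factor per call is thus exactly $\rho^2$. Refactoring does not improve it.

### C. Linear Programming

For a subspace $\mathcal K\subseteq\mathbb R^m$, consider

$$\min\{\mathbf 1'u\mid u-\mathbf 1\in\mathcal K,\ u\ge0\}. \tag{20}$$

The dual slacks are the vectors $s\ge0$ with $s-\mathbf 1\in\mathcal K^\perp$. The pair $(\mathbf 1,\mathbf 1)$ lies on the central path and has duality gap $m$. Each interior-point step for (20) is a splitting query, and short-step methods reduce the gap by any fixed factor in $O(\sqrt m)$ steps [3], [4]. No deterministic choice of weights improves this order.

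*Theorem 11:* Let $\nu\ge1$ and $m\ge10^5\nu^2$. For every deterministic method making at most $\nu$ splitting queries, there are two subspaces that give the same answers and whose optimal values in (20) differ by more than $m/3$.

*Proof: * Take $\sigma=0$, $\bar a=\bar b=-\mathbf 1$, and $\gamma=4m/7$. Since $\pi\ge0$ and $\|\pi\|^2\le\gamma/10$,

$$\gamma\le(\sqrt m-\|\pi\|)^2\le\|\mathbf 1-\pi\|^2\le m+\|\pi\|^2\le1.9\gamma.$$

Proposition 8 thus applies, and the answers are correct for both $\mathcal B^\perp$ and $\mathcal A$. For $\mathcal K=\mathcal B^\perp$, the vector $u$ is feasible, so the optimal value is at most $\mathbf 1'u$. For $\mathcal K=\mathcal A$, every feasible $v$ satisfies $(v-\mathbf 1)'(s-\mathbf 1)=0$, so $\mathbf 1'v\ge m-\mathbf 1's$. The values differ by at least

$$m-\mathbf 1's-\mathbf 1'u=(u-\mathbf 1)'(s-\mathbf 1)-u's\ge0.6\gamma>m/3.\quad∎$$

### D. Randomized and Parallel Methods

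Algorithm 1 relies on determinism. Randomized methods can be treated if the solves are slightly inexact. For problem (4), call an answer $(u,y)$ *$\eta$-inexact* if

$$\alpha\circ u+\beta\circ y=c,\qquad\|y-(Mu-e_0)\|\le\eta\|u\|.$$

In this model the oracle returns only $(u,y)$, and it may choose any such pair.

*Theorem 12:* Let $\kappa\ge16$, $\eta\in(0,1]$, $\nu,K\ge1$, and $N\ge5000K^2\nu^3(\kappa/\eta)^4$. Consider a randomized method with $\nu$ rounds of at most $K$ simultaneous calls each. For some problem (4) and some rule for giving $\eta$-inexact answers, its estimate of $u_0^\star$ has error at least $\rho^{2\nu}/5$ with probability at least $2/5$.

*Proof:* See Appendix B. ∎

## VI. Conclusions and Future Work

This paper has determined, up to a logarithm, how many Newton-oracle calls a deterministic method needs for linear MPC in the worst case. When $m\ge L\Delta/\varepsilon$, the Euclidean certificate of GPAD is optimal up to a constant, even against methods that refactor at every iteration. For smaller $m$, the square-root dependence of interior-point certificates cannot be removed.

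The constants are large, so the results restrict the form of general certificates and do not predict running times on small plants. They also show what a better general certificate would have to use: direct access to the matrices, randomization, or extra structure such as a bounded state dimension.

Open problems include closing the logarithmic gap in (19), treating the maximum norm, and deciding whether the $\sqrt m$ bound holds for randomized methods with exact solves.

## Appendix A

*Proof of Lemma 7:* Write $\mathcal S=\{x\mid\sum_{k\in F}x_kv_k=0\}$, where the $v_k$ span $\mathbb R^{q_0}$ and $q_0\le q$. If $q_0=0$, take any $X$ and $r^i=0$.

For $J=1$ we use a maximum-volume argument known from volumetric spanners [21]. Choose $X$ with $|X|=2q$ that maximizes $\det\sum_{k\in X}v_kv_k'$. The maximum is positive. For $i\notin X$, let $T$ have columns $v_k$, $k\in X\cup\{i\}$, and put $\Pi=T'(TT')^{-1}T$.

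Deleting column $k$ multiplies $\det TT'$ by $1-\Pi_{kk}$. By the choice of $X$, the entry $\Pi_{ii}$ is the smallest on the diagonal, so $\Pi_{ii}\le q_0/(2q+1)\le\frac12$. The vector $x=(e_i-\Pi e_i)/(1-\Pi_{ii})$ satisfies $Tx=0$, $x_i=1$, and $\|x\|^2=1/(1-\Pi_{ii})\le2$. Hence $r^i=x-e_i$ is supported on $X$ and has norm at most one.

For general $J$, apply this case $J$ times, each time to the vectors of $\mathcal S$ supported on the indices not yet chosen. This gives disjoint sets $X_1,\dots,X_J$; let $X$ be their union. Every $i\notin X$ has $J$ corrections with disjoint supports and norm at most one. Their average has the required properties. ∎

## Appendix B

*Proof of Theorem 12:* We reveal one random direction per round, as in lower bounds for parallel optimization [13]. Let $\bar a,\bar b,\gamma$ be as in Section IV-D. Put $\Gamma=K\nu(\kappa/\eta)^2$ and $n=\lceil12\Gamma\rceil\le13\Gamma$. Then $N-1\ge384\Gamma n\nu$.

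*The two problems.* Choose uniformly at random disjoint subsets $I_1,J_1,\dots,I_\nu,J_\nu$ of $\{1,\dots,N-1\}$, each of size $n$. Define

$$\chi_t^\pm=\frac{\mathbf 1_{I_t}\pm\mathbf 1_{J_t}}{\sqrt{2n}},\qquad\lambda_t=\gamma\rho^{2t},\qquad\mu_t=\frac{\sqrt{2\lambda_{t-1}}}{1+\sigma},$$

and set $u=\sum_t\mu_t\mathbf 1_{I_t}/\sqrt n$ and $s=\sum_t\mu_t\mathbf 1_{J_t}/\sqrt n$. Let

$$\xi_1=\bar a+\sqrt\gamma\,\chi_1^-,\qquad\zeta_1=\bar b-\sqrt\gamma\,\chi_1^-,$$

$$\xi_t=\sqrt{\lambda_{t-1}}(\chi_{t-1}^++\chi_t^-),\qquad\zeta_t=\sqrt{\lambda_{t-1}}(\chi_{t-1}^+-\chi_t^-)\quad(2\le t\le\nu).$$

These vectors and $\chi_\nu^+$ are mutually orthogonal. Substitution in (8) gives

$$a=\sum_t\xi_t+\sqrt{\lambda_\nu}\,\chi_\nu^+,\qquad b=\sum_t\zeta_t+\sqrt{\lambda_\nu}\,\chi_\nu^+.$$

Put $\mathcal A_t=\operatorname{span}\{\xi_1,\dots,\xi_t\}$, $\mathcal K_2=\mathcal A_\nu$, and $\mathcal K_1=\mathcal A_\nu+\mathbb R\chi_\nu^+$. Apply Lemma 5 with $\mathcal A=\mathcal K_2$ and $\mathcal B=\mathcal K_1^\perp$. Since $a'b=\lambda_\nu$ and $u's=0$,

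$$u_0^\star(\mathcal K_1)-u_0^\star(\mathcal K_2)\ge2\lambda_\nu/\sigma\ge0.42\,\rho^{2\nu}. \tag{21}$$

*The reference run.* Answer the calls of round $t$ exactly for $\mathbb P(\mathcal A_t)$. In this run, the calls of round $t$ depend only on the random choices of the method and on the sets with index less than $t$. Condition on these, and fix one such call.

The Hessian of $\mathbb P(\mathcal A_t)$ is $\kappa I-(\kappa-1)\Pi_{\mathcal A_t}$. The returned input sequence $v$ therefore satisfies

$$v=h+D\Pi_{\mathcal A_t}v,$$

where $h$ and the diagonal matrix $D$ are determined by the call, and $D_{ii}=(\kappa-1)\beta_i/(\alpha_i+\kappa\beta_i)\in[0,1]$. In particular, $\|h\|\le2\|v\|$.

For $\mathcal K\in\{\mathcal K_1,\mathcal K_2\}$, put $\Pi=\Pi_{\mathcal K}-\Pi_{\mathcal A_t}$. The answer is $\eta$-inexact for $\mathbb P(\mathcal K)$ if $\|\Pi v\|\le(\eta/\kappa)\|v\|$.

The range of $\Pi$ lies in the span of $\chi_t^+$ and the vectors supported on the sets with index greater than $t$. The vector $\Pi_{\mathcal A_t}v$ vanishes on those sets. On $I_t\cup J_t$ it is a multiple of $\chi_t^-$ of norm at most $\|v\|$. With $E=\bigcup_{k\ge t}(I_k\cup J_k)$, we obtain

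$$\|\Pi v\|\le\|\mathbf 1_E\circ h\|+|\chi_t^{+\prime}D\chi_t^-|\,\|v\|.$$

Each index belongs to $E$ with conditional probability at most $2n\nu/(N-1)$, so the mean of $\|\mathbf 1_E\circ h\|^2$ is at most $2n\nu\|h\|^2/(N-1)$.

Next, generate $(I_t,J_t)$ from $n$ random disjoint pairs, each split by an independent fair coin. Then $\chi_t^{+\prime}D\chi_t^-$ is a sum of $n$ terms with independent random signs and size at most $1/(2n)$. Its second moment is at most $1/(4n)$.

By Markov's inequality, the probability that $\|\mathbf 1_E\circ h\|>\eta\|h\|/(4\kappa)$ or $|\chi_t^{+\prime}D\chi_t^-|>\eta/(2\kappa)$ is at most

$$\left(\frac\kappa\eta\right)^2\left(\frac{32n\nu}{N-1}+\frac1n\right)\le\frac1{6K\nu}.$$

With probability at least $5/6$, all answers in the reference run are therefore $\eta$-inexact for both problems.

*Conclusion.* Let the oracle give the reference answer whenever it is $\eta$-inexact, and the exact answer otherwise. With probability at least $5/6$, the method has the same output on both problems. By (21), that output is in error by at least $\rho^{2\nu}/5$ on one of them. Averaging over the sets and the two problems yields a fixed problem on which this happens with probability at least $5/12>2/5$. ∎
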